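\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Sp}{\mathbb{S}^{3}}
\newcommand{\I}{\mathbf{I}_{3}}
\newcommand{\Us}{\mathcal{U}_{s}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sk}[1]{[#1]_{\times}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Short Exponential Stability Proof for a Velocity-free
VTOL-UAV Controller, with Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashim proposed an observer-based controller for a Vertical Take-Off and
Landing (VTOL) Unmanned Aerial Vehicle (UAV) that uses only pose
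measurements, and stated that its errors decay exponentially whenever the
initial attitude errors are not half-turns. We show that this statement is
false as printed, and give a short proof of a corrected one. As in the
original, the pose is measured exactly and the reference signals, including
the desired angular velocity, are assumed bounded. One lemma on damped
oscillators, applied three times, shows that for all positive gains the
errors decay exponentially unless an attitude error tends to the set of
half-turns. Suitably large gains exclude this exception on any given compact
set of initial errors that contains no half-turn. Under two explicit gain
inequalities and a sufficiently large attitude gain, the exception has
measure zero. Some gain condition is necessary: for certain positive gains,
tracking fails on an open set of initial states.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{small} aerial vehicle that loses its gyroscope and its
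satellite fix can often still recover its pose from a camera. To keep
tracking a trajectory, it must then estimate both of its velocities.
Hashim \cite{hashim} designed an observer and a controller for this task;
a related design appears in \cite{hashim2}. The main result,
\cite[Theorem~2]{hashim}, states that the closed loop is uniformly almost
globally exponentially stable. It rests on the same statement for the
observer, \cite[Theorem~1]{hashim}. The argument adds four Lyapunov
functions and requires fifteen auxiliary matrices to be positive definite.

The ingredients of the design have a long history. Angular velocity
observers of this kind go back to Salcudean \cite{salcudean}, and the
saturated auxiliary system in the position loop follows Abdessameud and
Tayebi \cite{abdessameud}. The closest analysis of the rotational part is
that of Wu and Lee \cite{wulee}. They combine an observer with a
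proportional-derivative law and obtain exponential stability under
restrictions on the inertia and on the initial estimate. For state feedback,
Lee, Leok, and McClamroch \cite{lee} obtain exponential attractiveness on an
energy sublevel set, and Lopez \cite{lopez} gives a streamlined loop-by-loop
proof for a different controller. The almost global cascade theorem of
Welde, Kvalheim, and Kumar \cite{welde} needs an autonomous triangular
system with hyperbolic equilibria. The present system is time-varying, is
not triangular, and has a continuum of undesired equilibria.

The theorems of \cite{hashim} cannot be proved verbatim. They assert
convergence whenever the \emph{initial} attitude error is not a half-turn.
The constants in their proofs presuppose that this error never grows, but an
initial velocity error can carry it to a half-turn. The phrase ``almost
global'' has two other meanings in this literature \cite{weldekumar}. The
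first covers all attitudes but the half-turns, with gains large relative to
the initial velocities. The second covers almost every initial state, with
fixed gains. We prove the theorem in both senses.

\paragraph*{Contributions}
Under the boundedness assumption of \cite{hashim}, and with exact pose
measurements, we obtain the following.
\begin{itemize}
\item[(1)] For all positive gains, the errors decay exponentially unless an
attitude error tends to the set of half-turns. The proof applies one
elementary lemma three times and replaces the whole composite Lyapunov
construction of \cite{hashim}.
\item[(2)] Almost global exponential stability holds in both of the above
senses under gain conditions, chiefly that the observer and the attitude
loop be strong enough. Requirements of this type also occur in the proof of
\cite[Theorem~2]{hashim}, though not in its statement.
\item[(3)] The printed statements fail for every choice of gains. For some
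gains, even convergence from almost every initial state fails.
\end{itemize}
The tools are classical. The decay lemma combines an energy with a cross
term, as in \cite{lee,wulee,haraux}, with a tail integral in the manner of
Datko \cite{datko}. The use of volume to exclude bad solutions follows the
idea of density functions \cite{rantzer,vasconcelos}, and the last step is
the cone argument of stable manifold theory \cite{katok}. All three are
proved here in the form needed. No lemma of \cite{hashim} is used.

\paragraph*{Structure}
Section~\ref{sec:pre} fixes notation and proves two general lemmas.
Section~\ref{sec:prob} gives the model. Sections~\ref{sec:obs}
and~\ref{sec:con} treat the observer and the closed loop.
Section~\ref{sec:ex} contains the counterexamples, and
Section~\ref{sec:end} concludes. Table~\ref{tab:nom} lists the main symbols.

\begin{table}[t]
\centering
\caption{Nomenclature}\label{tab:nom}
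\begin{tabular}{ll}
\toprule
$R,\Omega,P,V$ & Attitude, angular velocity, position, velocity\\
$\tilde R_o$, $\tilde R_c$ & Attitude estimation and control errors\\
$(p_0,p)$, $(q_0,q)$ & Unit-quaternions of $\tilde R_o$ and $\tilde R_c$\\
$w$, $\omega$ & Angular velocity estimation and control errors\\
$z$ & Translational errors and auxiliary state\\
$\eps_o$, $\eps$ & Observer error and closed loop error\\
$\Us$ & Set of half-turns\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and
$\sk{x}y=x\times y$. The letters $C$ and $c$ denote positive constants that
may change from line to line. The initial time is $t_0\ge0$.

\subsection{$\SO$ and Unit-quaternions}

For $R\in\SO$, define $\Upsilon(R)\in\R^3$ by
$\sk{\Upsilon(R)}=\frac12(R-R^\top)$. A unit-quaternion $(q_0,q)\in\Sp$
represents $R=(q_0^2-\|q\|^2)\I+2qq^\top-2q_0\sk q$, and then
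\[
\Upsilon(R)=-2q_0q,\quad \Tr R=4q_0^2-1,\quad \|R-\I\|=2\|q\|.
\]
If $\dot R=-\sk\xi R$, both continuous quaternion lifts of $R$ satisfy
\begin{equation}\label{eq:quat}
\dot q_0=-\tfrac12q^\top\xi,\qquad \dot q=\tfrac12(q_0\xi+q\times\xi).
\end{equation}

\subsection{Decay and Volume}

In the first lemma, $W$ is an energy that dissipates only $y$, and
\eqref{eq:l3} says that $x$ drives $y$. The energy need not be positive.

\begin{lem}\label{lem:decay}
Let $\zeta=(x,y)\in\R^3\times\R^3$ and $W\in\R$ be bounded $C^1$ functions
on $[t_0,\infty)$, and let $u=\rho e^{-c(t-t_0)}$ with $\rho\ge0$. Suppose
that
\begin{align}
\|\dot\zeta\|&\le C(\|\zeta\|+u),\label{eq:l1}\\
\dot W&\le-c\|y\|^2+C\|y\|u,\label{eq:l2}\\
x^\top\dot y&\le-c\|x\|^2+C\|x\|(\|y\|+u).\label{eq:l3}
\end{align}
Then $\zeta\to0$. If also $|W|\le C\|\zeta\|^2$, then
\[
\|\zeta(t)\|\le C'(\|\zeta(t_0)\|+\rho)e^{-c'(t-t_0)},
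\]
where $C',c'>0$ depend only on $C$ and $c$.
\end{lem}

\begin{proof}
By Young's inequality, $\dot W\le-\frac c2\|y\|^2+C_1u^2$ and
$\frac{d}{dt}x^\top y\le-\frac c2\|x\|^2+C_1(\|y\|^2+u^2)$. Hence
$L=(1+2C_1/c)W+x^\top y$ satisfies
\begin{equation}\label{eq:L}
\dot L\le-\tfrac c2\|\zeta\|^2+C_2u^2.
\end{equation}
As $L$ is bounded, $H(t)=\int_t^\infty(\|\zeta\|^2+u^2)$ is finite. By
\eqref{eq:l1}, $|\frac{d}{dt}\|\zeta\|^2|\le3C(\|\zeta\|^2+u^2)$. Thus
$\zeta\to0$ and $\|\zeta\|^2\le3CH$.

If $|W|\le C\|\zeta\|^2$, then $|L|$ is at most a multiple of
$\|\zeta\|^2$. Integrating \eqref{eq:L} over $[t,\infty)$ and using
$\int_t^\infty u^2=u(t)^2/(2c)$ gives
\[
H\le C_3(\|\zeta\|^2+u^2)=-C_3\dot H.
\]
Therefore $H(t)\le C_3(\|\zeta(t_0)\|^2+\rho^2)e^{-(t-t_0)/C_3}$.
\end{proof}

\begin{lem}\label{lem:vol}
Let $f$ be a time-varying vector field on a Riemannian manifold, continuous
together with its state derivative, whose flow $\Phi_t$ from time $t_0$
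exists for all $t\ge t_0$. Suppose that the volume of $\Phi_t(K)$ grows at
most polynomially for each compact $K$. Then the initial states along whose
solutions $\liminf_{t\to\infty}\dv f>0$ form a null set.
\end{lem}

\begin{proof}
By Liouville's formula, the volume of $\Phi_t(K)$ is $\int_KD_t$, where
$D_t=\exp\int_{t_0}^t\dv f$ is evaluated along solutions. By Fatou's lemma
there is an $N$ such that $\liminf t^{-N}D_t<\infty$ almost everywhere on
$K$. At the states in question, $D_t$ grows exponentially.
\end{proof}

\section{Problem Formulation}\label{sec:prob}

The vehicle has mass $m$ and symmetric positive definite inertia $J$. With
torque $\T$, thrust $\Im$, gravity $g$, and $e_3=[0,0,1]^\top$, it obeys
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot R&=-\sk\Omega R, & J\dot\Omega&=\sk{J\Omega}\Omega+\T,\\
\dot P&=V, & \dot V&=ge_3-\tfrac{\Im}{m}R^\top e_3.
\end{aligned}
\end{equation}
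As in the theorems of \cite{hashim}, $R$ and $P$ are reconstructed without
error, while $\Omega$ and $V$ are not measured. The goal is to track a
position $P_d$ with velocity $V_d=\dot P_d$.

\begin{assum}\label{ass}
The reference $P_d$ is $C^4$. There is a constant $M$ that bounds
$\|\ddot P_d\|$, $\|P_d^{(3)}\|$, and the norm of the desired angular
velocity $\Omega_d$ of Section~\ref{sec:con} at all times.
\end{assum}

These bounds are part of \cite[Assumption~2]{hashim}. Since $\Omega_d$ is
generated by the loop, its bound is a condition on the solution. We fix $M$
and call a closed loop solution \emph{admissible} if it is defined on
$[t_0,\infty)$ and satisfies $\|\Omega_d\|\le M$ there.

\begin{defn}
The set of half-turns is $\Us=\{R\in\SO:\Tr R=-1\}$. In quaternions it is
the surface $q_0=0$.
\end{defn}

The observer and the controller share the following computation.

\begin{lem}\label{lem:skew}
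Let $a(t)\in\R^3$ and $\xi=\Omega-a$. If
$J\dot a=\sk{Ja}a+J\sk a\xi+\T-\tau$, then
$J\dot\xi=S(\Omega,a)\xi+\tau$, where
\[
S(\Omega,a)=\sk{J\Omega}-\sk aJ-J\sk a
\]
is skew-symmetric. With either $\Omega$ or $a$ held fixed, the field
$\xi\mapsto J^{-1}S(\Omega,a)\xi$ has zero divergence.
\end{lem}

\begin{proof}
Subtract from \eqref{eq:plant} and use
$\sk{J\Omega}\Omega-\sk{Ja}a=\sk{J\Omega}\xi-\sk aJ\xi$. Next,
\[
S(\Omega,a)\xi=S(\Omega,\Omega)\xi+\xi\times J\xi=S(a,a)\xi-\xi\times J\xi.
\]
The derivative of $\xi\times J\xi$ is $\sk\xi J-\sk{J\xi}$. Finally,
$\Tr(J^{-1}\sk\xi J)=0$, and $\Tr(J^{-1}A)=0$ for every skew-symmetric $A$.
\end{proof}

\section{Nonlinear Observer}\label{sec:obs}

For estimates $\hat R,\hat\Omega,\hat P,\hat V$, the errors are
\[
\tilde R_o=R\hat R^\top,\ \ w=\Omega-\tilde R_o\hat\Omega,\ \
\tilde P_o=P-\hat P,\ \ \tilde V_o=V-\hat V.
\]
Put $\hat J=\tilde R_o^\top J\tilde R_o$ and
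$w_\Omega=k_{o1}R^\top\Upsilon(\tilde R_o)$. With its other correction
factors substituted, the observer of \cite{hashim} is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat R}&=\hat R\sk{w_\Omega}-\sk{\hat\Omega}\hat R,\\
\hat J\dot{\hat\Omega}&=\sk{\hat J\hat\Omega}\hat\Omega
-\hat J\sk{\hat\Omega}\hat Rw_\Omega
+\tilde R_o^\top\big(\T-\gamma_o\Upsilon(\tilde R_o)\big),\\
\dot{\hat P}&=\hat V+k_{o2}\tilde P_o,\\
\dot{\hat V}&=ge_3-\tfrac{\Im}{m}R^\top e_3+k_{o3}\tilde P_o.
\end{aligned}
\end{equation}
Let $(p_0,p)$ be a continuous quaternion of $\tilde R_o$, and define
\[
\eps_o=(p,w,\tilde P_o,\tilde V_o),\qquad
W_o=2\gamma_o\|p\|^2+\tfrac12w^\top Jw.
\]

\begin{thm}\label{thm:obs}
Let the vehicle follow a given motion with $\Omega$ bounded, and let
$\gamma_o,k_{o1},k_{o2},k_{o3}>0$.
\begin{itemize}
\item[(a)] If $\|\eps_o(t_0)\|\le r$ and $|p_0|\ge\delta>0$ on
$[t_0,\infty)$, then
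\[
\|\eps_o(t)\|\le C\|\eps_o(t_0)\|e^{-c(t-t_0)},
\]
with $C,c$ depending only on $r$, $\delta$, $J$, the gains, and the bound
on $\Omega$. The condition on $p_0$ holds if
$W_o(t_0)\le2\gamma_o(1-\delta^2)$.
\item[(b)] Either $\eps_o\to0$ exponentially or $p_0\to0$. The second case
occurs only for a null set of initial estimates.
\end{itemize}
\end{thm}

The bound on $\Omega$ is also used in \cite{hashim}, through the constant
$\eta_\Omega$. In closed loop we shall prove it.

\begin{proof}
Differentiation gives
$\dot{\tilde R}_o=-\sk{w+k_{o1}\Upsilon(\tilde R_o)}\tilde R_o$. It follows
that $a=\tilde R_o\hat\Omega$ satisfies Lemma~\ref{lem:skew} with
$\tau=\gamma_o\Upsilon(\tilde R_o)$. With $S_o=S(\Omega,\Omega-w)$, we obtain
\begin{equation}\label{eq:eo}
\begin{aligned}
\dot p_0&=-\tfrac12p^\top w+k_{o1}p_0\|p\|^2,\\
\dot p&=\tfrac12(p_0w+p\times w)-k_{o1}p_0^2p,\\
J\dot w&=S_ow-2\gamma_op_0p,\\
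\dot{\tilde P}_o&=\tilde V_o-k_{o2}\tilde P_o,\qquad
\dot{\tilde V}_o=-k_{o3}\tilde P_o.
\end{aligned}
\end{equation}
The last line is a Hurwitz linear system. The others give
\begin{equation}\label{eq:Wo}
\dot W_o=-4\gamma_ok_{o1}p_0^2\|p\|^2,
\end{equation}
so $w$ is bounded, and hence so is $S_o$.

(a) Choose the lift with $p_0\ge\delta$. Then
\[
-w^\top\dot p\le-\tfrac\delta2\|w\|^2+k_{o1}\|w\|\|p\|,
\]
and Lemma~\ref{lem:decay} applies with $(x,y)=(-w,p)$, $W=W_o$, and
$\rho=0$. The last claim follows from $2\gamma_o\|p\|^2\le W_o\le W_o(t_0)$.

(b) By \eqref{eq:Wo}, $p_0^2\|p\|^2$ is integrable. Its derivative is
bounded, so it tends to zero. Since $p_0^2+\|p\|^2=1$, continuity gives
$p\to0$ or $p_0\to0$. In the first case, (a) applies from a later time.

On $\Sp$, the first two lines of \eqref{eq:eo} are the sum of an
infinitesimal rotation and the field $k_{o1}p_0\nabla p_0$. Here
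$\|\nabla p_0\|^2=1-p_0^2$ and $\dv\nabla p_0=-3p_0$. By
Lemma~\ref{lem:skew}, the $(p_0,p,w)$ system therefore has divergence
\begin{equation}\label{eq:div}
k_{o1}(1-4p_0^2),
\end{equation}
which tends to $k_{o1}>0$ if $p_0\to0$. The sublevel sets of $W_o$ are
compact and forward invariant, so Lemma~\ref{lem:vol} applies.
\end{proof}

\section{Observer-based Controller}\label{sec:con}

Let $\psi$ be the componentwise hyperbolic tangent. The position loop of
\cite{hashim} has an auxiliary state $\theta\in\R^3$ and reads
\begin{equation}\label{eq:outer}
\begin{aligned}
h&=k_{c3}(\hat P-P_d-\theta)+k_{c4}(\hat V-V_d-\dot\theta),\\
\ddot\theta&=-k_{\theta1}\psi(\theta)-k_{\theta2}\psi(\dot\theta)+h,\\
F&=\ddot P_d-k_{\theta1}\psi(\theta)-k_{\theta2}\psi(\dot\theta),\\
\Im&=m\|ge_3-F\|.
\end{aligned}
\end{equation}
The desired attitude $R_d$ is such that $R_d^\top$ is the shortest rotation
taking $e_3$ to the direction of $ge_3-F$. It is defined, and is a smooth
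function of $F$, off the ray $\{se_3:s\ge g\}$. Define $\Omega_d$ by
$\dot R_d=-\sk{\Omega_d}R_d$. By the chain rule, $\Omega_d=\Xi(F)\dot F$
for a smooth matrix function $\Xi$. The control errors are
\[
\tilde R_c=RR_d^\top,\ \ \omega=\Omega-\tilde R_c\Omega_d,\ \
\tilde P_c=P-P_d,\ \ \tilde V_c=V-V_d,
\]
and the torque is
\begin{equation}\label{eq:torque}
\begin{aligned}
\T={}&k_{c1}\Upsilon(\tilde R_c)
-k_{c2}(\tilde R_o\hat\Omega-\tilde R_c\Omega_d)\\
&+J\tilde R_c\dot\Omega_d+\sk{\tilde R_c\Omega_d}J\tilde R_c\Omega_d.
\end{aligned}
\end{equation}
Let $(q_0,q)$ be a continuous quaternion of $\tilde R_c$. Put
$\E=\tilde P_c-\theta$ and
\[
z=(\tilde P_o,\tilde V_o,\E,\dot\E,\theta,\dot\theta),\qquad
\eps=(p,w,q,\omega,z).
\]
All estimation and tracking errors are bounded by a multiple of $\|\eps\|$.
The estimate we seek, with $C,c$ independent of $t_0$, is
\begin{equation}\label{eq:goal}
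\|\eps(t)\|\le C\|\eps(t_0)\|e^{-c(t-t_0)},\qquad t\ge t_0.
\end{equation}

\begin{thm}\label{thm:main}
Consider the closed loop \eqref{eq:plant}, \eqref{eq:obs},
\eqref{eq:outer}, \eqref{eq:torque} with positive gains, under
Assumption~\ref{ass}.
\begin{itemize}
\item[(a)] Estimate \eqref{eq:goal} holds uniformly over admissible
solutions with $\|\eps(t_0)\|$ small enough. Along every admissible
solution, $\eps\to0$ exponentially unless $\tilde R_o$ or $\tilde R_c$
tends to $\Us$.
\item[(b)] Let $K$ be any compact set of initial errors on which
$\tilde R_o,\tilde R_c\notin\Us$. Fix the other gains, and take $\gamma_o$,
then $k_{o1}$, then $k_{c1}$ large enough. Then \eqref{eq:goal} holds
uniformly over all admissible solutions starting in $K$.
\item[(c)] Suppose that
\begin{align}
k_{\theta1}+k_{\theta2}&<g-\sup\nolimits_te_3^\top\ddot P_d,\label{eq:g1}\\
k_{o1}&>k_{c2}\Tr J^{-1}+3(k_{o2}+k_{c4}+k_{\theta2}),\label{eq:g2}
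\end{align}
and that $k_{c1}$ exceeds a threshold depending only on $M$, $J$, $g$,
$P_d$, and the other gains. Then for each $t_0$, outside a null set of
initial states, $\eps\to0$ exponentially along every admissible solution.
\end{itemize}
\end{thm}

\begin{proof}
We have $\dot{\tilde R}_c=-\sk\omega\tilde R_c$, so $(q_0,q)$ obeys
\eqref{eq:quat} with $\xi=\omega$. Apply Lemma~\ref{lem:skew} to
$a=\tilde R_c\Omega_d$, and note that $\frac{\Im}{m}R_d^\top e_3=ge_3-F$.
With $S_c=S(\Omega,\Omega-\omega)$, this gives
\begin{align}
J\dot\omega&=S_c\omega-2k_{c1}q_0q-k_{c2}(\omega-w),\label{eq:om}\\
\ddot\E&=d-h,\label{eq:E}
\end{align}
where
\begin{align*}
h&=k_{c3}(\E-\tilde P_o)+k_{c4}(\dot\E-\tilde V_o),\\
d&=\|ge_3-F\|R_d^\top(\I-\tilde R_c^\top)e_3.
\end{align*}
Since $F$ is bounded, $\|d\|\le C\|q\|$. The energy
$W_c=2k_{c1}\|q\|^2+\frac12\omega^\top J\omega$ satisfies
\begin{equation}\label{eq:Wc}
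\dot W_c=-k_{c2}\|\omega\|^2+k_{c2}\omega^\top w\le\tfrac14k_{c2}\|w\|^2.
\end{equation}
Identity \eqref{eq:Wo} needs no bound on $\Omega$, and it bounds $w$. As
$W_c$ decreases whenever $\|\omega\|>\sup\|w\|$, $\omega$ is bounded too.
Along admissible solutions, $\Omega=\omega+\tilde R_c\Omega_d$, $S_o$, and
$S_c$ are then bounded. All these bounds are uniform for
$\|\eps(t_0)\|\le r$.

\emph{Main estimate.} We claim that \eqref{eq:goal} holds uniformly over
admissible solutions with
\begin{equation}\label{eq:away}
\|\eps(t_0)\|\le r,\qquad |p_0|,|q_0|\ge\delta\ \text{ on }[t_0,\infty).
\end{equation}
Say that a signal \emph{decays} if its norm is at most
$C\|\eps(t_0)\|e^{-c(t-t_0)}$. By Theorem~\ref{thm:obs}(a), $\eps_o$ decays.

Take $(x,y)=(q_0q,\omega)$ and $W=W_c$ in Lemma~\ref{lem:decay}, with $u$
the bound on $\|w\|$. Conditions \eqref{eq:l1}--\eqref{eq:l3} follow from
$\|\dot x\|\le\|\omega\|$, \eqref{eq:Wc}, and \eqref{eq:om}, which reads
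\[
\dot y=-2k_{c1}J^{-1}x+O(\|y\|+u).
\]
So far the bound on $q_0$ has not been used. It gives
$\|q\|\le\|x\|/\delta$ and $W_c\le C\|(x,y)\|^2$, so $q$ and $\omega$ decay.

Equation \eqref{eq:E} is now a Hurwitz linear system with decaying inputs
$d,\tilde P_o,\tilde V_o$. Hence $\E$, $\dot\E$, and $h$ decay.

Finally, $W_\theta=k_{\theta1}\sum_i\log\cosh\theta_i+\frac12\|\dot\theta\|^2$
satisfies
\[
\dot W_\theta=-k_{\theta2}\dot\theta^\top\psi(\dot\theta)+\dot\theta^\top h
\le\sqrt{2W_\theta}\,\|h\|.
\]
As $h$ decays, $\theta$ and $\dot\theta$ are uniformly bounded. On bounded
sets, $x^\top\psi(x)\ge c\|x\|^2$ and $\|\psi(x)\|\le\|x\|$. Thus
Lemma~\ref{lem:decay} applies with $(x,y)=(\theta,\dot\theta)$ and
$W=W_\theta$. This proves the claim.

\emph{Part (a).} If $\|\eps(t_0)\|$ is small, then $|p_0|\ge\frac12$ and
$w$ decays, by Theorem~\ref{thm:obs}(a). By \eqref{eq:Wc},
$W_c\le C\|\eps(t_0)\|^2$, so $|q_0|\ge\frac12$ and \eqref{eq:away} holds.

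For an arbitrary initial error, suppose that $p_0\not\to0$. Then
$\eps_o\to0$ exponentially, by Theorem~\ref{thm:obs}(b). The first
conclusion of Lemma~\ref{lem:decay} gives $q_0q\to0$, so $q_0\to0$ or
$q\to0$. In the latter case, \eqref{eq:away} holds from a later time.

\emph{Part (b).} Choose $\delta>0$ with $\|p\|^2,\|q\|^2\le1-2\delta^2$ on
$K$. For large $\gamma_o$ we have $W_o\le2\gamma_o(1-\delta^2)$ on $K$, so
we may take $p_0\ge\delta$ at all times. In this paragraph, $C$ is
independent of $k_{o1}\ge1$ and of $k_{c1}$. By \eqref{eq:Wo},
$\|w\|\le C$ and $\int_{t_0}^\infty\|p\|^2\le C/k_{o1}$. Since
$\|S_o\|\le C(1+\|\omega\|)$, \eqref{eq:eo} and Young's inequality give
\[
\tfrac{d}{dt}\,p^\top w\ge\tfrac\delta4\|w\|^2
-C(k_{o1}^2+\|\omega\|^2)\|p\|^2.
\]
Put $\overline W=\sup W_c<\infty$. Integration yields
$\int_{t_0}^\infty\|w\|^2\le C(k_{o1}+\overline W/k_{o1})$, and then
\eqref{eq:Wc} yields
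\[
\overline W\le2k_{c1}(1-2\delta^2)+Ck_{o1}+C\,\overline W/k_{o1}.
\]
If $k_{o1}\ge2C/\delta^2$ and $k_{c1}\ge Ck_{o1}/\delta^2$, it follows that
$\overline W\le2k_{c1}(1-\delta^2)$. Hence $|q_0|\ge\delta$, and
\eqref{eq:away} holds.

\emph{Part (c).} We use the state $X=(p_0,p,w,q_0,q,\omega,z)$. At each
time it is related to the original state by a diffeomorphism, up to the
signs of the quaternions. By \eqref{eq:g1}, $F$ stays in a fixed compact
set off the singular ray, on which $R_d$ and $\Xi$ are bounded and
Lipschitz. For initial states in a compact set, admissible or not,
$w,\omega,\tilde P_o,\tilde V_o$, and $d$ are uniformly bounded. Hence so
are $\E$, $\dot\E$, and $\ddot\theta$. All solutions therefore exist for
all time, and $\|z\|\le C(1+t^2)$. By \eqref{eq:div} and
Lemma~\ref{lem:skew}, the closed loop has divergence at least
\[
k_{o1}(1-4p_0^2)-k_{c2}\Tr J^{-1}-3(k_{o2}+k_{c4}+k_{\theta2}).
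\]
By \eqref{eq:g2} and Lemma~\ref{lem:vol}, $p_0\to0$ only on a null set.

By (a), it remains to treat admissible solutions with $\eps_o\to0$
exponentially and $q_0\to0$. Apply Lemma~\ref{lem:decay} to
$(q_0q,\omega)$ from a late time, now with
$W=W_c-2k_{c1}=\frac12\omega^\top J\omega-2k_{c1}q_0^2$. It shows that
$\omega\to0$ exponentially, so $q$ converges to a unit vector. Thus for
some $n$ in a fixed countable dense set of unit vectors, and some integer
$T>t_0$,
\begin{equation}\label{eq:trap}
\begin{gathered}
\|\Omega_d\|\le M,\qquad \|z\|\le t^3,\\
|q_0|+\|q-n\|+t^3(\|w\|+\|\omega\|)\le1/k_{c1}
\end{gathered}
\end{equation}
for all $t\ge T$. The states at time $T$ whose solutions satisfy
\eqref{eq:trap} form a closed set $B$. The flow from $t_0$ to $T$ is a
diffeomorphism onto its image, so it suffices to show that $B$ is null.

Let $\Delta$ denote the difference between two solutions starting in $B$,
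and let $k_{c1}\ge\max\{1,\|J\|\}$. From here on, constants are independent
of $k_{c1}$, $n$, and $T$. From $\Omega_d=\Xi(F)\dot F$ and
\eqref{eq:outer}, we get $\|\Delta\Omega_d\|\le Ct^3\|\Delta z\|$. In the
error dynamics, $\Omega_d$ appears only in $S_ow$ and $S_c\omega$, where it
is multiplied by a vector of norm at most $t^{-3}$. Consequently
\begin{align*}
\Delta\dot q_0&=-\tfrac12n^\top\Delta\omega+O(\|\Delta X\|/k_{c1}),\\
\Delta\dot\omega&=-2k_{c1}\Delta q_0\,J^{-1}n+O(\|\Delta X\|),
\end{align*}
and all other components of $\Delta\dot X$ are $O(\|\Delta X\|)$. Put
$\mu=(k_{c1}n^\top J^{-1}n)^{1/2}\ge1$ and $b=J^{-1}n/(n^\top J^{-1}n)$.
Let $\xi_1=-2\mu\Delta q_0$ and $\xi_2=n^\top\Delta\omega$, and let $\xi_3$
collect $\Delta\omega-\xi_2b$ and the other components of $\Delta X$. Then
$\|\Delta X\|\le C\|\xi\|$ and
\[
\dot\xi=\mu(\xi_2,\xi_1,0)+O(\|\xi\|).
\]
Since $4\xi_1\xi_2\le(\xi_1+\xi_2)^2$, the function
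$N=2(\xi_1+\xi_2)^2-\|\xi\|^2$ satisfies
\[
\dot N\ge3\mu(\xi_1+\xi_2)^2-C\|\xi\|^2\ge CN
\]
as soon as $3\mu\ge2C$. This fixes the threshold for $k_{c1}$.

Suppose that the two states at time $T$ differ only in $\omega$, by a
nonzero multiple of $b$. Then $N(T)=\xi_2^2>0$, so $N\to\infty$. This is
impossible, because $\xi_1$ and $\xi_2$ are bounded. Hence $B$ meets each
line in this direction at most once, and is null by Fubini's theorem.
\end{proof}

\begin{rem}
The gain choices in (b) and (c) are compatible. By (a), all convergent
admissible solutions decay at a common rate $c$. The constant $C$ in
\eqref{eq:goal} must depend on the size of the initial error, since the
acceleration of the vehicle is bounded.
\end{rem}

\begin{rem}
If \eqref{eq:g1} holds and $M>\sup\|\Xi(\ddot P_d)P_d^{(3)}\|$, every
solution with small initial error is admissible. Indeed, truncate
$\Omega_d$ at norm $M$ inside $S_o$ and $S_c$. The proof of (a) applies to
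the modified error system, so $z$ stays small and the truncation never acts.
\end{rem}

\section{Counterexamples}\label{sec:ex}

This section explains why the hypotheses of \cite{hashim} had to be changed.
The proofs above do not depend on it.

\begin{prop}\label{prop:one}
Let $J$ be diagonal and $P_d\equiv0$. For any positive gains there is an
admissible solution with $\eps_o\equiv0$ and $\tilde R_c(0)\notin\Us$ along
which $\tilde R_c$ tends to $\Us$. Likewise, for a vehicle at rest there is
an observer solution with $\tilde R_o(0)\notin\Us$ along which $\tilde R_o$
tends to $\Us$.
\end{prop}

\begin{proof}
Take $\eps_o=0$, $z=0$,
$(q_0,q)=(\cos\frac\varphi2,e_3\sin\frac\varphi2)$, and
$\omega=\dot\varphi e_3$. Then $d=F=\Omega_d=0$, and the closed loop
reduces to the pendulum
\[
J_{33}\ddot\varphi+k_{c2}\dot\varphi+k_{c1}\sin\varphi=0.
\]
For rotations about $e_3$, the observer similarly reduces to
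$\dot\varphi=w_3-k_{o1}\sin\varphi$,
$J_{33}\dot w_3=-\gamma_o\sin\varphi$. Each planar system has a saddle at
$(\pi,0)$ and is transverse to the line $\varphi=\pi$ elsewhere. The stable
curve of the saddle therefore contains points with $\cos\varphi\ne-1$.
\end{proof}

The next result, proved in the Appendix, shows that a large $k_{c1}$ does
not suffice in Theorem~\ref{thm:main}(c). The feedback can stabilize a
motion of the observer that is exceptional for each given motion of the
vehicle.

\begin{prop}\label{prop:open}
Let $J=\I$, $P_d\equiv0$, $\gamma_o=\gamma$, and $k_{o1}=\gamma^2$, and let
all other gains except $k_{c1}$ equal $1$. If $k_{c1}$ is large enough, and
then $\gamma>0$ is small enough, there is a nonempty open set of initial
states with $\tilde R_o,\tilde R_c\notin\Us$ whose solutions are admissible
and satisfy $\inf_t\|\tilde R_c-\I\|>0$.
\end{prop}

\section{Conclusion}\label{sec:end}

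The closed loop of \cite{hashim} consists of three nonlinear damped
oscillators and two stable linear systems, and one lemma handles the three
oscillators. Under Assumption~\ref{ass}, this gives exponential convergence
for all positive gains unless an attitude error tends to the half-turns,
and almost global exponential stability under the gain conditions of
Theorem~\ref{thm:main}. The unrestricted statement is false. We have not
determined whether the lower bound on $k_{c1}$ in
Theorem~\ref{thm:main}(c) is necessary, or whether the assumed bound on
$\Omega_d$ can be removed for large initial errors.

\section*{Appendix\\Proof of Proposition~\ref{prop:open}}

We find a periodic orbit with a constant yaw error and show that nearby
solutions stay near it.

\emph{The orbit.} Put $\nu=R^\top p$, $\eta=R^\top w$, and
$\varpi=R^\top\Omega$. Since $J=\I$, we have $S_ow=-\Omega\times w$, and
\eqref{eq:eo} gives
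\begin{align*}
\dot\eta&=-2\gamma p_0\nu,\\
\dot\nu&=\varpi\times\nu+\tfrac12(p_0\eta+\nu\times\eta)-\gamma^2p_0^2\nu.
\end{align*}
The remaining state $Z=(\tilde R_c,\omega,z)$ obeys an equation
$\dot Z=f(Z,\eta)$ that involves neither $t$ nor $\gamma$. As $R$ is a
function of $Z$, $\varpi$ is linear in $\dot Z$. For $\eta=e_3$ there is an
equilibrium $Z^*$ with $\omega=0$, $z=0$, and
$(q_0,q)=(\cos\frac\varphi2,e_3\sin\frac\varphi2)$, where
$\varphi=\arcsin(1/k_{c1})$. Identify horizontal vectors with complex
numbers, so that $x\times e_3=-ix$. Then
\[
Z=Z^*,\qquad\eta=e_3,\qquad p_0=0,\qquad\nu=e^{-it/2}
\]
is a periodic orbit $\Gamma$, on which $\tilde R_c\ne\I$.

\emph{The response of the vehicle.} Linearize $f$ at $(Z^*,e_3)$. The
horizontal and vertical components decouple. The autonomous block
$(\tilde P_o,\tilde V_o)$, the vertical translation, and the yaw are
Hurwitz. For the horizontal part, write $\tilde R_c^\top$ as
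$\exp\sk\alpha$ times a rotation about $e_3$, and
$R_d^\top=\exp\sk\beta$, with $\alpha,\beta$ horizontal. To first order,
the horizontal parts of $d$, $F$, $R^\top\omega$, and $\varpi$ are
$ig\alpha$, $ig\beta$, $\dot\alpha$, and $\dot\alpha+\dot\beta$. That of
$R^\top q=R_d^\top q$ is
$\frac12e^{-i\varphi/2}\alpha-i\beta\sin\frac\varphi2$. Put
$\kappa=k_{c1}\cos^2\frac\varphi2$, and let the subscript $h$ denote the
horizontal part. Multiplying \eqref{eq:om} by $R^\top$ gives
\[
\ddot\alpha+\dot\alpha+(\kappa-\tfrac i2)\alpha-i\beta=\eta_h.
\]
With $\tilde P_o=\tilde V_o=0$, \eqref{eq:outer} and \eqref{eq:E} give the
transfer relation $\beta=-\Lambda(s)\alpha$, where
$\Lambda(s)=(s+1)^2/(s^2+s+1)^2$. The characteristic polynomial of this
complex-linear block is
\[
(s^2+s+\kappa-\tfrac i2)(s^2+s+1)^2+i(s+1)^2.
\]
As $\kappa\to\infty$, four roots tend to the zeros of $(s^2+s+1)^2$, and
the other two satisfy $(s+\frac12)^2=-\kappa+O(1)$. All real parts tend to
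$-\frac12$. Fix $k_{c1}$ so large that $\partial_Zf(Z^*,e_3)$ is Hurwitz.
The transfer function from $\eta_h$ to $\alpha+\beta$, and hence from
$\dot\eta_h$ to $\varpi_h$, is
\[
G(s)=\frac{1-\Lambda(s)}{s^2+s+\kappa-\frac i2+i\Lambda(s)}.
\]
Since $\Lambda(0)=1$ and $\Lambda(-i)=2i$,
\begin{equation}\label{eq:G}
G(0)=0,\qquad
\operatorname{Re}G(-i)=\frac{\kappa}{(\kappa-3)^2+\frac94}>0.
\end{equation}

\emph{Stability.} Let $\sigma=\nu^\top\eta$. The vector
$Y=(p_0,\sigma,\dot Z)$ vanishes on $\Gamma$ and satisfies the exact
equations
\begin{align*}
\dot p_0&=\gamma^2\|\nu\|^2p_0-\tfrac12\sigma,\\
\dot\sigma&=(\tfrac12\|\eta\|^2-2\gamma\|\nu\|^2)p_0-\gamma^2p_0^2\sigma
+\varpi^\top(\nu\times\eta),\\
\ddot Z&=(\partial_Zf)\dot Z-2\gamma p_0(\partial_\eta f)\nu.
\end{align*}
View these as a linear system for $Y$ with state-dependent coefficients.
Near $\Gamma$, divide the horizontal components of $\dot Z$ by
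$\nu_h/|\nu_h|$. On $\Gamma$ the coefficient matrix then becomes a constant
$A_\gamma$, and $\varpi^\top(\nu\times\eta)$ becomes
$-\operatorname{Im}(\varpi_h/\nu)$. The matrix $A_0$ is block triangular,
with a Hurwitz block and two simple eigenvalues $\pm\frac i2$. Eliminating
$\sigma$ and $\dot Z$ shows that the eigenvalue $s$ of $A_\gamma$ near
$\frac i2$ solves
\[
s^2-\gamma^2s+\tfrac14-\gamma
=\tfrac{i\gamma}2\Big(G(s-\tfrac i2)-\overline{G(\bar s-\tfrac i2)}\Big).
\]
By \eqref{eq:G},
$s=\frac i2-i\gamma-\frac\gamma2\overline{G(-i)}+O(\gamma^2)$ has negative
real part for small $\gamma>0$, as does its conjugate. So $A_\gamma$ is
Hurwitz.

A quadratic Lyapunov function for $A_\gamma$ now gives
$\|Y(t)\|\le C\|Y(0)\|e^{-ct}$ as long as the state is in a small
neighborhood of $\Gamma$. Since $\|\dot Z\|+\|\dot\eta\|\le C\|Y\|$, $Z$
and $\eta$ move by at most $C\|Y(0)\|$ during that time. The distance to
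$\Gamma$ is at most a multiple of
$\|Z-Z^*\|+\|\eta-e_3\|+|p_0|+|\sigma|$. Hence a solution that starts close
enough to $\Gamma$ never leaves the neighborhood. If the neighborhood is
small enough, the solution is admissible and $\tilde R_c$ stays away from
$\I$ and from $\Us$. Removing the initial states with $p_0=0$ leaves the
required open set.\hfill$\square$

\end{document}
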